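# Exact Limits of Renderer-Only and Full-Model Semantic Transfer on Standard Borel Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative compression system can be reused for a later conditional-generation task by keeping its renderer or by keeping its whole code. For finite alphabets, Jeon, Hwang, and Lim found the rate region of the first strategy and gave inner and outer bounds on the tasks supported by the second. We treat memoryless sources on standard Borel alphabets, with rates measured asymptotically. For Renderer-Only Transfer, we prove a single-letter rate region and an exponential strong converse without regularity assumptions. The identity renderer gives the converse for distributed channel synthesis on these alphabets. For Full-Model Transfer with matched marginals and bounded distortion, we determine the least asymptotic total-variation error over all compatible implementations of a given factorization. This identifies exactly the tasks that some implementation supports. For finite alphabets, the error is computed from two linear programs. In the scalar Gaussian model, we obtain the Renderer-Only region at every common-randomness rate and show that Full-Model Transfer fails, at all finite rates, for every task in which the condition depends on the source.

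## I. Introduction

A generative compressor describes a source $X$ by a latent variable $U$ and lets a stochastic renderer $W_0$ produce the reconstruction:
$$X\longrightarrow U\xrightarrow{\;W_0\;}Y. \tag{1}$$
In rate–distortion–perception (RDP) theory, $Y$ must be close to $X$ and must have the law of $X$ [2], [3]. Jeon, Hwang, and Lim [1] asked whether such a system can later generate outputs that have a prescribed joint law $q$ with a semantic variable $S$. They considered three strategies. Renderer-Only Transfer keeps $W_0$. Representation-Induced Transfer also keeps the latent statistics. Full-Model Transfer keeps an entire block code compatible with (1).

For finite alphabets, [1] characterizes the first two strategies. For the third, let $C$ be the recurrent-class label of the channel from $X$ to $Y$, and let $R_0$ be the compression rate. Among tasks whose $X$-marginal is the source law, [1, Thm. 8] gives
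$$\{q: X-C-S\}\subseteq\{q:\text{the code transfers }q\}\subseteq\{q: I(S;X|C)\le R_0-H(C)\}. \tag{2}$$
The bounds meet when $R_0=H(C)$. At larger rates, the outer bound admits every task with sufficiently weak dependence. We show that weak dependence does not help. Whether some implementation supports a task depends only on the partition induced by the minimal sufficient statistic $Z$ of $X$ for $S$.

Renderer-Only Transfer contains distributed channel synthesis as a special case. Cuff [4] determined the synthesis region for finite alphabets, proved achievability in general, and left the general converse open. Yu and Tan [5] extended the region to classes of countable and continuous targets, including Gaussian ones. They also proved an exponential strong converse for Wyner's common information on finite alphabets [6].

Full-Model Transfer is a constrained form of the remote channel synthesis problem of Hamdi and Gündüz [7], in which alphabets are finite and the decoder is free. It is also a constrained form of blind compression. For finite alphabets, the bound $R_0\ge H(Z)$ is the classical case of the Koashi–Imoto theorem [8], whose exponential strong converse is due to Kuroiwa [9]. That bound ignores the renderer, compatibility, and distortion. Example 2 gives three tasks with the same $H(Z)$ and optimal errors $0$, $1/2$, and $1$.

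**Contributions.** Alphabets are standard Borel unless stated otherwise.

1) *Renderer-Only Transfer.* We extend the region of [1, Thm. 2] beyond finite alphabets and prove an exponential strong converse (Theorem 1). The renderer hull must be replaced by its closure in total variation.

2) *Representation-Induced Transfer.* For matched marginals and finite base rates, exact transfer is governed by a countable partition of entropy at most $R_0$, even when the source is continuous (Corollary 1).

3) *Full-Model Transfer.* For matched marginals and bounded distortion, we find the least asymptotic transfer error over compatible implementations (Theorem 2). We also characterize the tasks that a fixed implementation transfers under a per-letter criterion (Theorem 3). For finite alphabets, we replace the outer bound in (2) by the exact union over implementations and show that the inner bound is the exact intersection (Corollary 2).

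4) *Gaussian Consequences.* For the scalar Gaussian model of [1], we find the whole Renderer-Only region and rule out nontrivial Full-Model Transfer (Propositions 1 and 2).

Our converses use the change-of-measure method, as developed by Tyagi and Watanabe [11]. Our codes use soft covering and the likelihood encoder [3], [4], [12]. The idea of varying a channel's input law while fixing its output law comes from channel resolvability [10].

*Notation:* Logarithms have base 2. We write $\|\mu-\nu\|=\sup_F|\mu(F)-\nu(F)|$ and denote relative entropy by $\mathsf{KL}$. Pinsker's inequality gives $\|\mu-\nu\|\le\sqrt{\mathsf{KL}(\mu\|\nu)}$. Subscripts on laws denote marginals, and $q^n$ is a product law. Inequalities between measures hold setwise, and $\mu\wedge\nu$ is the largest measure below both $\mu$ and $\nu$. The index $Q$ is uniform on $[1:n]$ and independent of all other variables.

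Sections II and III set up the problem. Section IV states the results, and Section V gives examples. Longer proofs are in the appendices.

## II. Pretrained System and Transfer Task

### A. RDP Factorizations and Compatible Codes

Fix a source law $q_0$ on $\mathcal X$, a bounded measurable distortion $d\ge0$, and finite numbers $R_0,R_{c,0},D_0\ge0$. Let $A_0$ and $W_0$ be kernels from $\mathcal U$ to $\mathcal X$. For a law $p$ on $\mathcal U$, write $pA_0W_0$ for the law $p(du)A_0(dx|u)W_0(dy|u)$.

The base *factorization* is a triple $(p_0,A_0,W_0)$ such that, under $p_0A_0W_0$,
$$X\sim q_0,\quad Y\sim q_0,\quad I(U;X)\le R_0,\quad I(U;Y)\le R_0+R_{c,0},\quad \mathsf E\,d(X,Y)\le D_0. \tag{3}$$
In [1], $A_0$ is written $q_0(x|u)$ and $Y$ is written $\tilde X$.

A length-$n$ *RDP code* consists of finite sets $\mathcal M$ and $\mathcal K$, a stochastic encoder from $\mathcal X^n\times\mathcal K$ to $\mathcal M$, and codewords $u^n(m,k)$. Put $U^n=u^n(M,K)$. The code defines two laws.

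- Under the *actual law* $P$, the seed $K$ is uniform and independent of $X^n\sim q_0^n$. The encoder produces $M$, and $Y^n\sim W_0^n(\cdot|U^n)$.
- Under the *ideal law* $\bar P$, the pair $(M,K)$ is uniform. Given this pair, $X^n\sim A_0^n(\cdot|U^n)$ and $Y^n\sim W_0^n(\cdot|U^n)$ are independent.

The compatibility error and the perception error are
$$\kappa_n=\|P-\bar P\|,\qquad \pi_n=\|P_{Y^n}-q_0^n\|. \tag{4}$$
A code sequence *has rates* $(R,R_c)$ if $\limsup\frac1n\log|\mathcal M|\le R$ and $\limsup\frac1n\log|\mathcal K|\le R_c$.

**Definition 1 (Admissible Sequence).** A sequence of RDP codes is admissible if it has rates $(R_0,R_{c,0})$, if $\kappa_n\to0$ and $\pi_n\to0$, and if $\limsup \mathsf E_P\,d(X_Q,Y_Q)\le D_0$.

**Remark 1 (Rate Convention).** The codes in [1] have exactly $2^{nR_0}$ messages and $2^{nR_{c,0}}$ seeds. Our converses apply to them unchanged. Our constructions work with exactly $\lceil2^{n(R_0+\delta)}\rceil$ messages and $\lceil2^{nR_{c,0}}\rceil$ seeds for every $\delta>0$. We make no achievability claim for exact sizes on the boundary.

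### B. Transfer Tasks

A *task* is a law $q$ of $(S,X)$. It has *matched marginals* if $q_X=q_0$. For such a task, fix a conditional law $q(\cdot|x)$ of $S$ and put
$$z(x)=q(\cdot|x),\qquad Z=z(X). \tag{5}$$
Thus $Z$ takes values in the standard Borel space of laws on $\mathcal S$. For a measurable map $g$, the chain $X-g(X)-S$ holds exactly when $z$ is $q_0$-almost everywhere a measurable function of $g$.

## III. Problem Statement

### A. Renderer-Only Transfer

A stochastic encoder observes $S^n\sim q_S^n$ and an independent uniform seed $K\in\mathcal K$, and sends $M\in\mathcal M$. A stochastic decoder maps $(M,K)$ to $U^n$, and $Y^n\sim W_0^n(\cdot|U^n)$. If $P$ is the resulting law, the *transfer error* is
$$\tau_n=\|P_{S^nY^n}-q^n\|. \tag{6}$$
The region $\mathscr R_{\rm ro}(q|W_0)\subseteq[0,\infty)^2$ is the closure of the set of rates of sequences with $\tau_n\to0$. Marginals need not be matched.

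### B. Representation-Induced and Full-Model Transfer

Both strategies assume matched marginals. To *append* $S^n$ to a law means to draw it from $q^n(\cdot|X^n)$, conditionally independently of the other variables.

Representation-Induced Transfer is *exact* if $(S,Y)\sim q$ when $S$ is appended to $p_0A_0W_0$.

For Full-Model Transfer, append $S^n$ to the laws $P$ and $\bar P$ of an RDP code, which leaves $\kappa_n$ unchanged, and define $\tau_n$ by (6). A sequence *transfers* $q$ if $\tau_n\to0$. It transfers $q$ *per letter* if $\|P_{S_QY_Q}-q\|\to0$. The first property implies the second.

For any law of $(X^n,Y^n)$ with $S^n$ appended,
$$\|\operatorname{law}(S^n,Y^n)-q^n\|\le \mathsf P[z(X_i)\ne z(Y_i)\text{ for some }i]+\|\operatorname{law}(Y^n)-q_0^n\|. \tag{7}$$
Indeed, drawing $S^n$ from $q^n(\cdot|Y^n)$ instead changes the law by at most the first term, and the remaining distance is the second. This is the coupling used for [1, Thm. 8(ii)].

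## IV. Main Results

### A. Renderer-Only Transfer

Let $\mathcal C(W_0)$ be the convex set of mixtures $\int W_0(\cdot|u)\,p(du)$, and let $\overline{\mathcal C}(W_0)$ be its closure in total variation.

**Theorem 1 (Renderer-Only Region and Strong Converse).** For standard Borel alphabets, a finite pair $(R,R_c)$ belongs to $\mathscr R_{\rm ro}(q|W_0)$ if and only if there is a random variable $V$ with a standard Borel alphabet such that
$$\begin{gathered}(S,X)\sim q,\qquad S-V-X,\qquad P_{X|V}\in\overline{\mathcal C}(W_0)\ \text{almost surely},\\ R\ge I(S;V),\qquad R+R_c\ge I(S,X;V).\end{gathered} \tag{8}$$
If no such $V$ exists, there is $\xi>0$ such that $\tau_n\ge1-2^{-\xi n}$ for every code with $n\ge1/\xi$, $\log|\mathcal M|\le n(R+\xi)$, and $\log|\mathcal K|\le n(R_c+\xi)$.

The proof is in Appendix B. For finite alphabets the hull is closed, and (8) reduces to [1, Thm. 2]. For the identity renderer the hull contains every law, so Cuff's region holds for every standard Borel target.

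### B. Representation-Induced Transfer

We first describe the single-letter laws that can be built from $A_0$ and $W_0$ at the base rates.

**Definition 2 (Reweighting).** For $\epsilon\ge0$, a law $\mu$ of $(U,X,Y)$ is an $\epsilon$-reweighting if
$$\|\mu-\mu_UA_0W_0\|\le\epsilon, \tag{9}$$
$$\|\mu_X-q_0\|\le\epsilon,\qquad\|\mu_Y-q_0\|\le\epsilon, \tag{10}$$
$$I(U;X)\le R_0+\epsilon,\qquad I(U;Y)\le R_0+R_{c,0}+\epsilon. \tag{11}$$
A *reweighting sequence* is a sequence of $\epsilon_k$-reweightings $\mu_k$ with $\epsilon_k\to0$. It *preserves* a measurable map $g$ into a standard Borel space if $\mu_k[g(X)\ne g(Y)]\to0$.

**Lemma 1 (Preserved Partition).** Every reweighting sequence preserves a map $g:\mathcal X\to\mathbb N$ with the following properties. Under $q_0$, $H(g(X))\le R_0$. For each matched-marginal task, these conditions are equivalent:

(a) the law of $(S,Y)$, with $S$ appended to $\mu_k$, tends to $q$ in total variation;

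(b) $X-g(X)-S$ under $q$;

(c) the sequence preserves $z$.

The proof is in Appendix C. Applying the lemma to the constant sequence $p_0A_0W_0$ extends the transfer criterion of [1, Thm. 6].

**Corollary 1 (Exact Representation-Induced Transfer).** There is a countable-valued function $C$ of $X$, with $H(C)\le R_0$, such that Representation-Induced Transfer is exact for a matched-marginal task if and only if $X-C-S$.

For finite alphabets, [1, Thm. 6] identifies $C$ as the recurrent-class label.

### C. Full-Model Transfer

#### 1) Optimal Transfer Error

Define the distortion cost of preserving $g$ by
$$D_g=\lim_{\epsilon\downarrow0}\ \inf\big\{\mathsf E_\mu d(X,Y):\ \mu\text{ is an }\epsilon\text{-reweighting},\ \mu[g(X)\ne g(Y)]\le\epsilon\big\}, \tag{12}$$
where $\inf\emptyset=\infty$. Write $D_*$ for its value when $g$ is constant. Then $D_*\le D_g$, and $D_*\le D_0$ by (3). Since $d$ is bounded, $D_g=\infty$ exactly when no reweighting sequence preserves $g$. This condition does not involve $d$.

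**Theorem 2 (Optimal Full-Model Transfer Error).** Let $d$ be bounded, let $q$ have matched marginals, and put
$$\tau^*(q)=\begin{cases}0,&D_z\le D_0,\\[2pt] \dfrac{D_z-D_0}{D_z-D_*},&D_0<D_z<\infty,\\[6pt] 1,&D_z=\infty.\end{cases} \tag{13}$$

(i) Every admissible sequence has $\liminf\tau_n\ge\tau^*(q)$, and some admissible sequence has $\tau_n\to\tau^*(q)$. In particular, some admissible sequence transfers $q$ if and only if $D_z\le D_0$.

(ii) If $D_z=\infty$, there is $\xi>0$ such that
$$\kappa_n+\tau_n\ge1-2^{-\xi n} \tag{14}$$
for every RDP code with $n\ge1/\xi$, $\log|\mathcal M|\le n(R_0+\xi)$, and $\log|\mathcal K|\le n(R_{c,0}+\xi)$.

(iii) If $D_z<\infty$, then $Z$ is discrete and $H(Z)\le R_0$.

#### 2) Tasks Supported by One Implementation

A deployed code is chosen before its tasks are known, so it matters which tasks can be supported together.

**Theorem 3 (Invariant of an Implementation).** Let $d$ be bounded. For every admissible sequence there is a map $g:\mathcal X\to\mathbb N$, with $H(g(X))\le R_0$ and $D_g\le D_0$, such that the sequence transfers a matched-marginal task per letter if and only if $X-g(X)-S$.

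Conversely, whenever $D_g\le D_0$, a single admissible sequence transfers, in block total variation, all matched-marginal tasks with $X-g(X)-S$.

Theorems 2 and 3 are proved in Appendix D. By Theorem 3, a family of tasks can be transferred by one admissible sequence exactly when its members have a common sufficient statistic $g$ with $D_g\le D_0$.

#### 3) Finite Alphabets

Let all alphabets be finite, and discard symbols of probability zero under $q_0$ and $p_0$. Let $\Pi$ be the polytope of distributions $p$ on $\mathcal U$ satisfying
$$\begin{gathered}\sum_up(u)A_0(\cdot|u)=\sum_up(u)W_0(\cdot|u)=q_0,\\ \sum_up(u)\mathsf{KL}(A_0(\cdot|u)\|q_0)\le R_0,\qquad \sum_up(u)\mathsf{KL}(W_0(\cdot|u)\|q_0)\le R_0+R_{c,0}.\end{gathered} \tag{15}$$
Put $\bar d(p)=\sum_{u,x,y}p(u)A_0(x|u)W_0(y|u)d(x,y)$. For $p\in\Pi$, let $C_p$ be the recurrent-class label of the channel from $X$ to $Y$ under $pA_0W_0$. Thus $C=C_{p_0}$. Call a letter $u$ *pure* if $z$ is constant on the union of the supports of $A_0(\cdot|u)$ and $W_0(\cdot|u)$.

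**Corollary 2 (Finite-Alphabet Characterization).** For a matched-marginal task:

(i) $D_*$ is the minimum of $\bar d$ on $\Pi$, and $D_z$ is its minimum over the $p\in\Pi$ supported on pure letters (infinite if there are none).

(ii) Some admissible sequence transfers $q$ if and only if $X-C_p-S$ for some $p\in\Pi$ with $\bar d(p)\le D_0$.

(iii) Every admissible sequence transfers $q$ if and only if $X-C-S$.

(iv) The bound (14) applies unless
$$R_0\ge H(C,Z)=H(C)+I(S;X|C)+H(Z|S,C). \tag{16}$$

*Proof.* By compactness and continuity, we may set $\epsilon=0$ in (12). The $0$-reweightings are the laws $pA_0W_0$ with $p\in\Pi$. Since $X$ and $Y$ are independent given $U$, we have $z(X)=z(Y)$ almost surely exactly when $p$ is supported on pure letters. This proves (i).

The channel defined by $p$ has the positive stationary law $q_0$, so all its states are recurrent. Hence $z(X)=z(Y)$ almost surely exactly when $z$ is a function of $C_p$. Theorem 2 now gives (ii).

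If $X-C-S$, every letter is pure, and (7) gives $\tau_n\le\kappa_n+\pi_n$, as in [1]. Conversely, Lemma 5 in Appendix D gives an admissible sequence for which $P_{X_QY_Q}$ tends to the law of $(X,Y)$ under $p_0A_0W_0$. If this sequence transfers $q$, then Representation-Induced Transfer is exact, so $X-C-S$. This proves (iii).

If $p\in\Pi$ is supported on pure letters, then $U$ determines $Z$. It also determines $C$, since the support of each $A_0(\cdot|u)$ lies in one recurrent class [1, Lemma 2]. Thus $H(C,Z)\le I(U;X)\le R_0$. The identity in (16) follows from $I(S;X|C)=I(S;Z|C)$. ∎

Part (ii) says that a task is supported by some implementation exactly when Representation-Induced Transfer becomes exact after a feasible change of the latent law. If the rows of $W_0$ are linearly independent, then $\Pi=\{p_0\}$. In that case $X-C-S$ is necessary and sufficient at all base rates, whereas (2) gives this conclusion only at $R_0=H(C)$.

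## V. Examples and Gaussian Specialization

### A. Discrete Examples

**Example 1 (Weak Dependence Does Not Help).** Consider [1, Example 3]. The source is a uniform bit, $\mathcal U=\{0,1,e\}$, and $p_0=(\frac14,\frac14,\frac12)$. The kernel $A_0=W_0$ copies the letters $0$ and $1$ and maps $e$ to a uniform bit. Distortion is Hamming, $R_0\ge\frac12$, and $D_0\ge\frac14$.

Since $C$ is constant, (2) permits every task with $I(S;X)\le R_0$. However, $e$ is not pure whenever $S$ depends on $X$, and avoiding $e$ requires rate $1$. Every such task therefore has $\tau^*=1$ for $R_0<1$ and $\tau^*=0$ for $R_0\ge1$.

**Example 2 (Entropy Does Not Determine the Error).** Let $X=(X',X'')$ consist of two independent uniform bits. A latent letter specifies one of the two positions and its value, and $p_0$ is uniform. The kernel $A_0=W_0$ copies that value and draws the other bit uniformly. Take $d(x,y)=\mathbf 1\{x'\ne y'\}$, rates $(1,0)$, and $\frac14\le D_0\le\frac12$.

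The polytope $\Pi$ is parametrized by the weight $t\in[0,1]$ of the second position, with $\bar d=t/2$. Hence $D_*=0$, and Corollary 2 gives:

| Task | Pure letters | $D_z$ | $\tau^*$ |
|---|---|---|---|
| $S=X'$ | first position | $0$ | $0$ |
| $S=X''$ | second position | $1/2$ | $1-2D_0$ |
| $S=X'\oplus X''$ | none | $\infty$ | $1$ |

All three tasks meet the outer bound in (2) and the bound (16) with equality. At $D_0=\frac14$, their errors are $0$, $\frac12$, and $1$. At $D_0=\frac12$, each of the first two is transferable. No admissible sequence transfers both, because the map $g$ in Theorem 3 would have entropy $2$.

**Example 3 (The Limits Are Necessary).** Let $U=(B,N)$, where $B$ is a uniform bit and $N$ is independent with full support on $\{3,4,\dots\}$. Let $A_0=W_0$ flip $B$ with probability $1/N$. Take Hamming distortion, $R_0=1$, and $S=X$.

No $0$-reweighting has $X=Y$ almost surely, but fixing ever larger values of $N$ shows that $D_z=0$. Similarly, the point masses lie in $\overline{\mathcal C}(W_0)$ but not in $\mathcal C(W_0)$. Thus neither the limit in (12) nor the closure in (8) can be omitted.

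### B. Scalar Gaussian Specialization

Let $q_0=p_0=\mathrm N(0,1)$ and, for $0<\alpha_0,\beta_0<1$, let
$$A_0(\cdot|u)=\mathrm N(\alpha_0u,1-\alpha_0^2),\qquad W_0(\cdot|u)=\mathrm N(\beta_0u,1-\beta_0^2).$$

**Proposition 1 (Gaussian Renderer-Only Region).** Let $(S,X)$ be jointly Gaussian with zero means, unit variances, and correlation $\rho$, where $0<|\rho|<1$. Then $\mathscr R_{\rm ro}(q|W_0)$ consists of the pairs satisfying, for some $b\in(|\rho|,\beta_0]$,
$$R\ge\frac12\log\frac{b^2}{b^2-\rho^2},\qquad R+R_c\ge\frac12\log\frac{b^2(1-\rho^2)}{(b^2-\rho^2)(1-b^2)}. \tag{17}$$

*Proof.* For achievability, let $V$ be standard Gaussian, and let $S$ and $X$ be conditionally independent and jointly Gaussian with $V$, with correlations $\rho/b$ and $b$. Since $b\le\beta_0$, each law $\mathrm N(bv,1-b^2)$ lies in $\mathcal C(W_0)$. The bounds in (8) become (17).

For the converse, take $V$ satisfying (8). Let $a$ and $b$ be the $L^2$ norms of $\mathsf E[S|V]$ and $\mathsf E[X|V]$. Conditional independence and Cauchy–Schwarz give $|\rho|\le ab$.

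The characteristic function of a law in $\mathcal C(W_0)$ satisfies $|\varphi(t)|^2\le e^{-(1-\beta_0^2)t^2}$, and this bound passes to the closure. Expanding at $t=0$ gives $\operatorname{Var}(X|V)\ge1-\beta_0^2$, so $b\le\beta_0$. The Gaussian maximum-entropy bound gives
$$I(S;V)\ge\frac12\log\frac1{1-a^2},\qquad I(S,X;V)\ge\frac12\log\frac{1-\rho^2}{(1-a^2)(1-b^2)}.$$
Finite rate forces $a<1$, and hence $b>|\rho|$. Substituting $a\ge|\rho|/b$ gives (17). ∎

Letting $R_c\to\infty$ recovers the rate in [1, Prop. 4]. The second bound in (17) is smallest at $b^2=|\rho|$. Thus, at $R_c=0$, the renderer causes no loss relative to the unconstrained Gaussian region [5] exactly when $|\rho|\le\beta_0^2$.

**Proposition 2 (Gaussian Full-Model Transfer).** For this factorization and any finite base rates, (14) applies to every matched-marginal task in which $S$ and $X$ are dependent.

*Proof.* Since (14) does not involve distortion, take $d=0$. As $Z$ is not almost surely constant, there is a set $B=z^{-1}(F)$ with $0<q_0(B)<1$. The function $h(u)=A_0(B|u)W_0(B^c|u)$ is continuous and positive.

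If a reweighting sequence preserved $z$, then (9) would give $\int h\,d\mu_{k,U}\to0$. Hence $|U|\to\infty$ in probability. By (9) again, $|X|\to\infty$ in probability, contradicting (10). Thus $D_z=\infty$. ∎

This includes tasks of finite entropy, such as $S=\operatorname{sign}(X)$.

## VI. Concluding Remarks

A compatible implementation can change how often each latent letter is used, but it cannot change the two kernels attached to that letter. This restriction determines the optimal Full-Model Transfer error. A Renderer-Only code may also mix renderer rows and choose a new encoder, which leads to the closed hull in (8).

We have not determined the best exponents $\xi$. Also, for an arbitrary fixed implementation, Theorem 3 gives only a necessary condition for block transfer. In Example 1, a code that erases the first symbol and copies the others transfers $S=X$ per letter but has $\tau_n=\frac12$. Describing the block-transferable family of each such implementation remains open.

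## Appendix A. Two Auxiliary Lemmas

**Lemma 2 (Change of Measure).** Let $\nu\le L\sigma$ be probability laws of $(T,B_1,\dots,B_n)$, and let $V_i$ be a function of $(T,B^{i-1})$. Suppose that, under $\sigma$, the law of $B_i$ given $(T,B^{i-1})$ is $r_i(\cdot|V_i)$. Then
$$\sum_{i=1}^n\mathsf E_\nu\,\mathsf{KL}\big(\nu_{B_i|V_i}\,\|\,r_i(\cdot|V_i)\big)\le\log L.$$
If all $r_i$ equal $r$, then also $\mathsf E_\nu\,\mathsf{KL}(\nu_{B_Q|V_Q}\|r(\cdot|V_Q))\le\frac1n\log L$.

*Proof.* Expand $\mathsf{KL}(\nu\|\sigma)\le\log L$ by the chain rule and drop the term for $T$. By convexity, conditioning on $V_i$ instead of $(T,B^{i-1})$ cannot increase the $i$th term. The last statement follows from convexity once more. ∎

**Lemma 3 (Soft Covering [12], [4, Sec. VII]).** Let $I(V;B)<\infty$, and let $\imath$ be the information density of $(V,B)$. If $V(1),\dots,V(N)$ are independent with law $P_V$, then for every real $t$,
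$$\mathsf E\Big\|\frac1N\sum_{j=1}^NP_{B|V=V(j)}-P_B\Big\|\le\mathsf P[\imath>t]+\frac12\sqrt{2^t/N}.$$

## Appendix B. Proof of Theorem 1

### A. Achievability

Take $V$ satisfying (8), fix $\delta>0$, and put $|\mathcal M|=\lceil2^{n(R+\delta)}\rceil$ and $|\mathcal K|=\lceil2^{nR_c}\rceil$. Draw all symbols $v_i(m,k)$ independently from $P_V$. Let $\bar P$ be the law with $(M,K)$ uniform and with the pairs $(S_i,Y_i)$ drawn independently from $P_{SX|V=v_i(M,K)}$.

Apply Lemma 3 to each seed's codewords and to the whole codebook. The law of large numbers then gives codebooks with
$$\|\bar P_{KS^n}-\mathrm{Unif}\otimes q_S^n\|\to0,\qquad\|\bar P_{S^nY^n}-q^n\|\to0,$$
whose symbols all satisfy the hull condition in (8).

Use $\bar P_{M|KS^n}$ as the encoder. For each of the finitely many symbols $v_i(m,k)$, choose a law on $\mathcal U$ whose rendered output is within $n^{-2}$ of $P_{X|V=v_i(m,k)}$. The decoder draws the $U_i$ independently from these laws. Since $S-V-X$, the error $\tau_n$ is at most the sum of the two displayed distances and $1/n$. Let $\delta\downarrow0$.

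### B. Converse

Suppose that no $\xi$ as in the theorem exists. Then there are codes of increasing lengths, with rates $(R,R_c)$, such that $L=1/(1-\tau_n)$ satisfies $\gamma:=\frac1n\log L\to0$. We construct $V$ satisfying (8). This proves the strong converse, and therefore also the ordinary converse.

*Step 1: Change of measure.* Let $f$ be the density of $P_{S^nY^n}\wedge q^n$ with respect to $P_{S^nY^n}$, and let $J=(M,K)$. Then $\nu=LfP$ is a probability law of $(J,S^n,Y^n)$ with
$$\nu\le LP,\qquad \nu_{S^nY^n}\le Lq^n.$$

Put $V_i=(J,Y^{i-1})$. Let $w_i(\cdot|V_i)$ be the conditional law of $Y_i$ given $V_i$ under the decoder. It is the mixture of $W_0$ over the conditional law of $U_i$, so it belongs to $\mathcal C(W_0)$. Let $\theta$ be the conditional law of $(S_Q,Y_Q)$ given $(Q,V_Q)$ under $\nu$, and let $w=w_Q(\cdot|V_Q)$. Four applications of Lemma 2 give
$$\begin{aligned}\mathsf E\,\mathsf{KL}(\theta\|\theta_S\otimes w)&\le\gamma,\\ \mathsf E\,\mathsf{KL}(\theta_S\|q_S)&\le\gamma+\tfrac1n\log|\mathcal M|,\\ \mathsf E\,\mathsf{KL}(\theta\|q)&\le\gamma+\tfrac1n\log(|\mathcal M||\mathcal K|),\\ \mathsf{KL}(\mathsf E\theta\|q)&\le\gamma.\end{aligned} \tag{18}$$
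The respective choices are as follows.

1. Take $\sigma=P$, $T=(J,S^n)$, and $B_i=Y_i$, and condition on $(V_i,S_i)$.
2. Under $\sigma$, let $J$ be uniform, let $Y^n$ come from the decoder, and let $S^n\sim q_S^n$ be independent of both. Encoder probabilities are at most one, so $\nu\le L|\mathcal M|\sigma$. Take $T=(J,Y^n)$ and $B_i=S_i$.
3. Use $\nu\le L|\mathcal M||\mathcal K|\,\mathrm{Unif}\otimes q^n$, with $T=J$ and $B_i=(S_i,Y_i)$.
4. Use $\nu_{S^nY^n}\le Lq^n$, with no conditioning.

*Step 2: Passage to the limit.* Write $(\theta_k,w_k)$ for the pair obtained from the $k$th code. By the Borel isomorphism theorem, we may give $\mathcal S$ and $\mathcal X$ compact metrizable topologies that generate their $\sigma$-fields. The laws on $\mathcal S\times\mathcal X$ then form a compact metrizable space under weak convergence.

Pass to a subsequence along which $\theta_k$ converges in law and $\sum_k\mathsf E\|\theta_k-\theta_{k,S}\otimes w_k\|<\infty$. The latter is possible by (18) and Pinsker's inequality. Skorokhod's representation theorem [14] realizes the $\theta_k$ on one space with $\theta_k\to\theta_\infty$ weakly, almost surely. Given $\theta_k$, draw the conditioning variable $(Q,V_Q)$ of the $k$th code from its conditional law, so that $w_k$ is also defined there. Let $V$ consist of $\theta_\infty$ and all these conditioning variables. Its alphabet is standard Borel.

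Almost surely, $\|\theta_k-\theta_{k,S}\otimes w_k\|\to0$. Writing $\theta_{k,X}$ for the second marginal, we obtain
$$\|\theta_{k,X}-w_k\|\to0,\qquad\theta_\infty=\theta_{\infty,S}\otimes\theta_{\infty,X}. \tag{19}$$
The last line of (18) and bounded convergence give $\mathsf E\theta_\infty=q$.

Draw $(S,X)\sim\theta_\infty$ given $V$. Then $(S,X)\sim q$ and $S-V-X$. Relative entropy is weakly lower semicontinuous [13, Thm. 19], so Fatou's lemma gives
$$I(S;V)=\mathsf E\,\mathsf{KL}(\theta_{\infty,S}\|q_S)\le R,\qquad I(S,X;V)=\mathsf E\,\mathsf{KL}(\theta_\infty\|q)\le R+R_c.$$

*Step 3: The hull condition.* Fatou's lemma also gives $\liminf_k\mathsf{KL}(\theta_k\|q)<\infty$ almost surely. Fix an outcome at which this and the convergence statements of Step 2 hold. Along a subsequence, $\mathsf{KL}(\theta_{k,X}\|q_X)$ is bounded, so the densities $d\theta_{k,X}/dq_X$ are uniformly integrable.

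By the Dunford–Pettis theorem [15], a further subsequence of these densities converges weakly in $L^1(q_X)$. Testing against continuous functions identifies the limit as the density of $\theta_{\infty,X}$. By Mazur's lemma [15], finite convex combinations of arbitrarily late terms converge to it in norm. The same combinations of the $w_k$ lie in $\mathcal C(W_0)$ and, by (19), converge to $\theta_{\infty,X}$ in total variation. Thus $P_{X|V}\in\overline{\mathcal C}(W_0)$ almost surely. ∎

## Appendix C. Proof of Lemma 1

*Construction of $g$.* Let $\mathcal G$ consist of the measurable sets $B\subseteq\mathcal X$ whose indicators are preserved. It is an algebra. If $B'\in\mathcal G$, then (10) gives, for every measurable $B$,
$$\limsup_k\mu_k[\mathbf 1_B(X)\ne\mathbf 1_B(Y)]\le2q_0(B\triangle B').$$
Hence $\mathcal G$ is closed under approximation in $q_0$-measure, and it is a $\sigma$-field.

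Let $h$ be finite-valued and $\mathcal G$-measurable. Let $\mu_k'$ be obtained from $\mu_k$ by redrawing $Y$ from $W_0(\cdot|U)$. By (9), $\|\mu_k-\mu_k'\|\le2\epsilon_k$, so $\mu_k'[h(X)\ne h(Y)]\to0$. Under $\mu_k'$, data processing gives $I(h(X);h(Y))\le R_0+\epsilon_k$. Fano's inequality and (10) now give $H(h(X))\le R_0$ under $q_0$.

If $(\mathcal X,\mathcal G,q_0)$ had an atomless part of mass $a>0$, splitting it into $j$ equal pieces would give entropy at least $a\log j$ for every $j$. This is impossible, so $\mathcal X$ is partitioned into countably many atoms. Let $g$ label them. Applying the entropy bound to $\min(g,j)$ and letting $j\to\infty$ gives $H(g(X))\le R_0$. Each $\min(g,j)$ is preserved, so
$$\limsup_k\mu_k[g(X)\ne g(Y)]\le q_0[g\ge j].$$
Letting $j\to\infty$ shows that $g$ is preserved.

*(a) implies (b).* Fix a measurable $F\subseteq\mathcal S$ and put $f(x)=q(F|x)$. Since $\mathsf E[\mathbf 1_F(S)|X,Y]=f(X)$,
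$$\mathsf E\,(f(X)-f(Y))^2=\mathsf E\,(\mathbf 1_F(S)-f(Y))^2-\mathsf E\,(\mathbf 1_F(S)-f(X))^2.$$
The right side tends to zero, because the laws of $(S,Y)$ and $(S,X)$ both tend to $q$ in total variation.

If $q_0[f=t]=0$, then for every $\eta>0$,
$$\limsup_k\mu_k\big[\mathbf 1\{f(X)>t\}\ne\mathbf 1\{f(Y)>t\}\big]\le q_0[\,|f-t|\le\eta\,].$$
Letting $\eta\downarrow0$ gives $\{f>t\}\in\mathcal G$. Such $t$ are dense, so $f$ is $\mathcal G$-measurable and is almost everywhere constant on each atom. Letting $F$ range over a countable generating algebra shows that $z$ is almost everywhere a function of $g$.

*(b) implies (c).* By (10), $\mu_k[z(X)\ne z(Y)]\le\mu_k[g(X)\ne g(Y)]+2\epsilon_k\to0$.

*(c) implies (a).* Apply (7) with $n=1$. ∎

## Appendix D. Proofs for Full-Model Transfer

### A. From Codes to Reweightings

**Lemma 4.** Consider RDP codes of increasing lengths with rates $(R_0,R_{c,0})$, and a matched-marginal task $q$. Let $\nu_n$ be probability laws of $(M,K,S^n,X^n,Y^n)$ with
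$$\nu_n\le L_n(P\wedge\bar P),\qquad(\nu_n)_{S^nY^n}\le L_nq^n,\qquad\gamma_n:=\tfrac1n\log L_n\to0.$$
Then the laws of $(U_Q,X_Q,Y_Q)$ under $\nu_n$ form a reweighting sequence that preserves $z$.

*Proof.* Drop the index $n$, and let $\mu$ be the law of $(U_Q,S_Q,X_Q,Y_Q)$. Put $r(ds,dx,dy|u)=A_0(dx|u)W_0(dy|u)q(ds|x)$. Apply Lemma 2 with $\sigma=\bar P$, $T=(M,K)$, $B_i=(S_i,X_i,Y_i)$, and $V_i=U_i$. Pinsker's inequality gives
$$\|\mu-\mu_Ur\|\le\sqrt\gamma. \tag{20}$$
Applying Lemma 2 to $\nu_{X^n}\le Lq_0^n$ and to $\nu_{S^nY^n}\le Lq^n$ gives
$$\|\mu_X-q_0\|\le\sqrt\gamma,\qquad\|\mu_{SY}-q\|\le\sqrt\gamma. \tag{21}$$
We also have
$$\nu_{MKX^n}\le L|\mathcal M|\,\mathrm{Unif}\otimes q_0^n,\qquad\nu_{MKY^n}\le L|\mathcal M||\mathcal K|\,\mathrm{Unif}\otimes q_0^n.$$
Since $I(U;X)\le\mathsf E\,\mathsf{KL}(\mu_{X|U}\|q_0)$, and likewise for $Y$, Lemma 2 yields
$$I(U;X)\le\gamma+\tfrac1n\log|\mathcal M|,\qquad I(U;Y)\le\gamma+\tfrac1n\log(|\mathcal M||\mathcal K|).$$
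Thus (9)–(11) hold with vanishing tolerance.

By (20), redrawing $S$ from $q(\cdot|X)$ changes $\mu$ by at most $2\sqrt\gamma$. Together with (21), this verifies condition (a) of Lemma 1, so $z$ is preserved. ∎

When $S^n$ is discarded, we apply this lemma to the task with constant $S$.

### B. From Reweightings to Codes

**Lemma 5.** Let $(\mu_k)$ be a reweighting sequence that preserves $g$, with $\mathsf E_{\mu_k}d\to D$. There is $\delta_n\to0$ such that, for any sizes $|\mathcal M|\ge2^{n(R_0+\delta_n)}$ and $|\mathcal K|\ge2^{nR_{c,0}}$, there are RDP codes with
$$\kappa_n\to0,\quad\pi_n\to0,\quad\mathsf E_P\,d(X_Q,Y_Q)\to D,\quad P[g(X_i)\ne g(Y_i)\text{ for some }i]\to0.$$
If $\mathcal U$ is finite and $\mu_k=pA_0W_0$ for all $k$, we may also require $\|P_{X_QY_Q}-(pA_0W_0)_{XY}\|\to0$.

*Proof.* We first choose a reweighting for each blocklength. Let $\imath_k$ be the information density of $(U,X)$ under $\mu_k$. For $t\ge0$, we have $\mu_k[\imath_k\le-t]\le2^{-t}$, so the negative parts are uniformly integrable. By (11), the positive parts have bounded means. Along a subsequence, $\imath_k$ therefore converges in law to a variable $\imath_\infty$. Fatou's lemma for the positive parts shows that $\imath_\infty$ is integrable, with mean at most $R_0$. Along a further subsequence, the same holds for $(U,Y)$, with mean at most $R_0+R_{c,0}$.

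By the weak law of large numbers, there is $\eta_n\to0$, with $\eta_n\ge n^{-1/2}$, such that a sum of $n$ independent copies of $\imath_\infty$ is at least $n(R_0+\eta_n)$ with vanishing probability. We may require the corresponding statement for $(U,Y)$, with threshold $n(R_0+R_{c,0}+\eta_n)$.

For fixed $n$, sums of $n$ independent copies converge in law as $k\to\infty$. Apply the portmanteau theorem to the two closed half-lines. It gives $k(n)\to\infty$ such that $\epsilon_{k(n)}\le n^{-2}$, $\mu_{k(n)}[g(X)\ne g(Y)]\le n^{-2}$, and both tail probabilities vanish under $\mu_{k(n)}^n$. Put $\mu=\mu_{k(n)}$ and $\delta_n=2\eta_n$.

Draw all codeword symbols independently from $\mu_U$. Replacing the kernel $\mu_{XY|U}$ by $A_0\otimes W_0$ in all $n$ coordinates costs at most $1/n$ in expected total variation. Also, $\mu_X^n$ and $\mu_Y^n$ are within $1/n$ of $q_0^n$. Lemma 3, with the thresholds above, has second term at most $2^{-\sqrt n/2}$. Hence
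$$\mathsf E\|\bar P_{KX^n}-\mathrm{Unif}\otimes q_0^n\|\to0,\qquad\mathsf E\|\bar P_{Y^n}-q_0^n\|\to0.$$
By a union bound, the expected $\bar P$-probability that $g(X_i)\ne g(Y_i)$ for some $i$ is at most $2/n$.

The distortion under $\bar P$ is an average of $n|\mathcal M||\mathcal K|$ independent bounded variables whose common mean tends to $D$. It therefore tends to $D$ in probability. In the finite case of the last assertion, the empirical law of all codeword symbols likewise tends to $p$. Fix codebooks for which all these convergences hold.

Use $\bar P_{M|KX^n}$ as the encoder. Then $P$ and $\bar P$ have the same conditional law given $(K,X^n)$, so $\kappa_n=\|\bar P_{KX^n}-\mathrm{Unif}\otimes q_0^n\|\to0$. The remaining conclusions pass from $\bar P$ to $P$, since $d$ is bounded. ∎

### C. Proof of Theorem 2

Let $f$ be the density of $P_{S^nY^n}\wedge q^n$ with respect to $P_{S^nY^n}$. Let $f_0$ be the density of $P_{Y^n}\wedge q_0^n$ with respect to $P_{Y^n}$. Both take values in $[0,1]$, with $P$-means $1-\tau_n$ and $1-\pi_n$. Define
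$$\omega_1=f\,(P\wedge\bar P),\qquad\omega_2=(1-f)f_0\,(P\wedge\bar P).$$
Then $\omega_1+\omega_2\le P$, $(\omega_1)_{S^nY^n}\le q^n$, and $(\omega_2)_{Y^n}\le q_0^n$. Their masses $\lambda_1$ and $\lambda_2$ satisfy
$$1-\tau_n-\kappa_n\le\lambda_1\le1-\tau_n,\qquad\tau_n-\pi_n-\kappa_n\le\lambda_2\le\tau_n. \tag{22}$$

*Part (ii).* If no such $\xi$ exists, there are codes of increasing lengths with rates $(R_0,R_{c,0})$ and $\log(1/\lambda_1)=o(n)$. Lemma 4, applied to $\omega_1/\lambda_1$, gives a reweighting sequence that preserves $z$. Hence $D_z<\infty$.

*Part (iii).* If $D_z<\infty$, some reweighting sequence preserves $z$. By Lemma 1, $Z$ is almost surely a function of a countable-valued variable of entropy at most $R_0$.

*Part (i), converse.* The case $D_z\le D_0$ is trivial, and the case $D_z=\infty$ follows from (ii). In the remaining case, take an admissible sequence and a subsequence on which $\tau_n\to t$. By (22), $\lambda_1\to1-t$ and $\lambda_2\to t$.

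If $t<1$, Lemma 4 and (12) show that the distortion under $\omega_1/\lambda_1$ has lower limit at least $D_z$. If $t>0$, the same argument with $S^n$ discarded gives the bound $D_*$ under $\omega_2/\lambda_2$. Since $d\ge0$ and $\omega_1+\omega_2\le P$,
$$D_0\ge(1-t)D_z+tD_*.$$
This is the inequality $t\ge\tau^*(q)$.

*Part (i), achievability.* Whenever $D_g<\infty$, (12) supplies a reweighting sequence that preserves $g$ and has limiting distortion $D_g$. Lemma 5 therefore gives codes of limiting distortion $D_*$, which settle the case $\tau^*=1$. If $D_z<\infty$, it also gives codes of limiting distortion $D_z$, for which $\tau_n\to0$ by (7). These settle the case $\tau^*=0$.

For $0<\tau^*<1$, divide the message set into two parts whose relative sizes tend to $1-\tau^*$ and $\tau^*$. Both parts can meet the size requirement of Lemma 5 while $\frac1n\log|\mathcal M|\to R_0$. Place the code of distortion $D_z$ on the first part and the code of distortion $D_*$ on the second, with the same seed set. The encoder selects a part with probability proportional to its size, independently of $(X^n,K)$.

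The actual and ideal laws are then mixtures, with the same weights, of the corresponding laws of the two codes. Hence $\kappa_n,\pi_n\to0$ and $\limsup\tau_n\le\tau^*$. The distortion tends to $(1-\tau^*)D_z+\tau^*D_*=D_0$. ∎

### D. Proof of Theorem 3

For an admissible sequence, the measure $f_0(P\wedge\bar P)$ has mass at least $1-\pi_n-\kappa_n$. Its normalization $\nu_n$ therefore satisfies $\|\nu_n-P\|\to0$. Lemma 4, with $S^n$ discarded, gives a reweighting sequence $(\mu_n)$ with
$$\|\mu_{n,XY}-P_{X_QY_Q}\|\to0.$$
This sequence does not depend on the task.

Let $g$ be its map from Lemma 1. Then $H(g(X))\le R_0$, and $D_g\le D_0$ because $d$ is bounded. For each task, the law of $(S_Q,X_Q,Y_Q)$ under $P$ is obtained by appending $S$ to $P_{X_QY_Q}$. Per-letter transfer is thus equivalent to condition (a) of Lemma 1, and hence to $X-g(X)-S$.

Conversely, if $D_g\le D_0$, Lemma 5 gives an admissible sequence that preserves $g$ on the whole block with probability tending to one. For any task with $X-g(X)-S$, choose the version of $z$ that is a function of $g$. This choice does not affect $\tau_n$, and (7) gives $\tau_n\to0$. ∎
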